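# A square-root barrier for quantized spectral super-resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many closely spaced spikes can be recovered from $M$ Fourier measurements after noise-shaping quantization with $K$ levels, $2\le K\le M$, for the real and imaginary parts. Let the minimum separation be $\rho/M$, with $\rho$ fixed and $M$ large. If $\rho<2$, then the largest number of spikes that can be recovered with small worst-case error is of order $\sqrt{M\log K}$. This limit applies to every noise transfer matrix and every decoder. Up to a factor $\log^2M$, it also applies to every deterministic quantizer that spends the same number of bits on adaptively chosen linear comparisons. An unrestricted encoder, in contrast, handles a number of spikes proportional to $M$. The value $2$ is sharp: if $\rho>2$, then a modified beta-encoder with an exhaustive-search decoder recovers $S\le cM\log K/\log M$ spikes with accuracy $K^{-cM/S}$, where $c>0$ depends on $\rho$.

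## I. Introduction

A quantizer is limited both by the number of bits it emits and by the operations that produce them. Lower bounds for coarse quantization usually rely on the first limitation, and compare the number of usable codewords with the metric entropy of the signal class (e.g. [3], [9]). For Gaussian measurements of finite-dimensional or sparse vectors, simple feedback schemes attain the exponential accuracy that this count permits, up to a constant in the exponent [3], [8]. This paper shows that in spectral super-resolution the second limitation can be much more severe.

Let $\mathcal M(S,\Delta)$, with $0<\Delta\le1/2$, be the class of complex measures
$$\mu=\sum_j a_j\delta_{t_j}$$
on $\mathbb T=\mathbb R/\mathbb Z$ that have at most $S$ atoms, at mutual distances at least $\Delta$, and satisfy $\|\mu\|_{TV}\le1$. The measurements are
$$y=\mathcal F_M\mu,\qquad y_k=\sum_ja_je^{-2\pi ikt_j},\quad 0\le k<M.$$
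We measure error in the dual Lipschitz distance of [2], rescaled to the separation:
$$d(\mu,\mu'):=\sup\Big\{\Big|\int\psi\,d(\mu-\mu')\Big|:\ \|\psi\|_\infty\le1,\ \operatorname{Lip}(\psi)\le1/\Delta\Big\}.$$
For a quantizer $Q$, let $\mathcal E(Q)$ be the supremum of $d(\mu,\mu')$ over all $\mu,\mu'\in\mathcal M(S,\Delta)$ with $Q(\mathcal F_M\mu)=Q(\mathcal F_M\mu')$. The worst-case error of the best decoder lies between $\mathcal E(Q)/2$ and $\mathcal E(Q)$. All quantizers are deterministic, logarithms are natural, and
$$\rho:=M\Delta,\qquad \gamma:=\log(6/\rho).$$

Güntürk and Li [1] applied beta-quantization to this problem. With oversampling ratio $\lambda$ they obtained accuracy $K^{-\lambda/2}$ up to polynomial factors, and later $K^{-\lambda}$ using ESPRIT [2]. Both results assume $\lfloor M/\lambda\rfloor-1\ge4/\Delta$, which forces $\rho>4\lambda$. The spikes must therefore be many Rayleigh lengths $1/M$ apart. The lower bounds in [1], [2] concern memoryless scalar quantization (MSQ). We ask how far the separation hypothesis can be relaxed by any noise-shaping method.

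For additive noise the role of separation is well understood. Stability deteriorates exponentially in $S$ once $\rho<2$ [4], and the dependence on small $\rho$ is described in [5], [6], [7]. These lower bounds do not transfer to quantization, where the designer controls the error. Indeed, part (d) below shows that the transition at $\rho=2$ does not prevent a general encoder from handling order $M$ spikes.

Our main result is the following. The two classes of quantizers that appear in it are defined in Section II.

**Theorem 1.** *Fix $0<\rho_0<2$. There are $c,C>0$, depending only on $\rho_0$, such that the following hold whenever $M\ge C$, $2\le K\le M$, $1\le S\le M/2$ and $\rho\le\rho_0$.*

*(a) If $S^2\gamma\ge CM\log K$ and $S\ge C\log^5M$, then every $K$-level noise-shaping quantizer has $\mathcal E(Q)\ge1/8$.*

*(b) If $S^2\gamma\le cM\log K$, then some $K$-level noise-shaping quantizer has $\mathcal E(Q)\le K^{-cM/S}$.*

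*(c) If $S^2\ge CM\log K\log^4M$, then every $K$-level adaptive linear quantizer has $\mathcal E(Q)\ge1/8$.*

*(d) If $S\gamma\le cM\log K$, then some map $Q$ with at most $K^{2M}$ values has $\mathcal E(Q)\le1/100$.*

Parts (a) and (b) identify the resolution limit of noise shaping. After adjusting the constants, for $C\log^5M\le S\le c\sqrt{M\log K}$ the smallest separation at which $S$ spikes can be recovered is
$$\Delta=M^{-1}\exp\big(-\Theta(M\log K/S^2)\big).$$
On the other side of $\rho=2$, nearly linearly many spikes can be recovered.

**Theorem 2.** *Fix $\rho_1>2$. There are $c,C>0$, depending only on $\rho_1$, such that if $M\ge C$, $2\le K\le M$, $\rho\ge\rho_1$ and $1\le S\le cM\log K/\log M$, then some $K$-level noise-shaping quantizer has $\mathcal E(Q)\le K^{-cM/S}$.*

The hypothesis of [1] allows about $M/(4\lambda)$ spikes. When $\lambda$ exceeds a constant multiple of $\log M/\log K$, Theorem 2 keeps that many spikes and keeps exponential accuracy in $\lambda$, while lowering the separation from $4\lambda/M$ to $\rho_1/M$. Theorem 1(a) shows that it cannot be extended to any $\rho_1<2$. We do not optimize the constant in the exponent, and our decoder is an exhaustive search.

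Section II reviews noise shaping and proves Theorem 1(d). Section III contains the lower bound, which is the main part of the work. Section IV describes the matching quantizer, and Section V analyzes its error.

## II. A review of noise shaping and its quantization cells

Let $\mathcal A=\mathcal A_{\mathbb R}+i\mathcal A_{\mathbb R}$, where $\mathcal A_{\mathbb R}$ is any set of $K$ real numbers, and let $H$ be any lower triangular $M\times M$ matrix with unit diagonal. The associated *$K$-level noise-shaping quantizer* (see [3]) maps $y$ to $q\in\mathcal A^M$ by the recursion
$$q_k=\operatorname{round}_{\mathcal A}\Big(y_k-\sum_{j<k}H_{kj}u_j\Big),\qquad u_k=y_k-\sum_{j<k}H_{kj}u_j-q_k. \tag{1}$$
Real and imaginary parts are rounded separately, and $y-q=Hu$. This class contains MSQ, greedy $\Sigma\Delta$ modulation of every order, and the beta-encoders of [1], [2]. Our lower bound assumes neither stability of (1) nor any imprecision in its arithmetic.

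A *cell* of a quantizer is the set of inputs that produce a given output. By induction on $k$, the input $y$ produces $q$ exactly when $q_k+(H^{-1}(y-q))_k$ rounds to $q_k$ for all $k$. Hence each cell has the form
$$\Big\{y\in\mathbb C^M:\ \operatorname{Re}\sum_kv_ky_k\in \mathcal J_v\ \text{ for all }v\in\mathcal N\Big\}, \tag{2}$$
where the $\mathcal J_v$ are intervals of any kind and $\mathcal N\subset\mathbb C^M$ is a finite set of *normals*. For (1), the same $2M$ normals serve all cells.

A *$K$-level adaptive linear quantizer* emits $2M$ symbols in succession. Each symbol reports which of $K$ intervals partitioning $\mathbb R$ contains the value of a real-linear functional of the whole vector $y$. The functional and the intervals may depend arbitrarily on the earlier symbols. The cells again have the form (2) with at most $2M$ normals, but the normals now vary from cell to cell.

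Both kinds of quantizer have at most $K^{2M}$ cells. We first check that this count alone is a weak restriction.

*Proof of Theorem 1(d).* Round the atoms to a grid of $\lceil C_1/\Delta\rceil$ points, choose $S$ grid points containing the rounded support, and round the amplitudes to a fine net of the unit ball of $\ell^1$ in $\mathbb C^S$. For suitable absolute constants, this covers $\mathcal M(S,\Delta)$ by at most $(C_2M/(\rho S))^S$ sets of $d$-diameter at most $1/100$. The logarithm of this number is at most $S\gamma+C_3\sqrt{SM}$. Since $\gamma>1$, it is at most $2M\log K$ when $c$ is small. Finally, $\mathcal F_M$ is injective on $\mathcal M(S,\Delta)$ because $2S\le M$, so $Q$ can report a set containing $\mu$. ∎

## III. Lower bound

We prove the following statement about arbitrary cells of the form (2).

**Theorem 3.** *For each $0<\rho_0<2$ there is $c_0>0$ with the following property. Let $\rho\le\rho_0$, $1\le S\le M/2$ and $L:=\min(S\gamma,M)$. Suppose that $Q$ has at most $e^R$ cells, all of the form (2). Call a set of at most $S$ vectors admissible if it is contained in the set of normals of one cell, and suppose that there are at most $e^D$ admissible sets. If*
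$$R\le c_0SL\qquad\text{and}\qquad D+S\le c_0S^2/\log^4M, \tag{3}$$
*then $\mathcal E(Q)\ge1/8$.*

Note that $L\ge S$. For Theorem 1(a), take $R=2M\log K$ and $D=S\log(2M+1)$. The first hypothesis of (a) gives $R\le c_0S^2\gamma$. The second gives $R\le c_0SM$ and the bound on $D+S$. For Theorem 1(c), take the same $R$ and $D=R+2M\log2$.

Likewise, a decision tree of depth $n$ that branches on signs of real affine functions of $y$ has $R\le n\log3$ and $D\le n\log 6$. So for $\rho\le\rho_0$ and $C\log^4M\le S\le M/2$, such a tree needs depth $\Omega(S^2/\log^4M)$ to achieve $\mathcal E<1/8$.

The proof uses two interlaced clusters whose measurements are exponentially close, as in [4]. A single comparison could tell these two clusters apart. We prevent this by adding a small number of background spikes, spread over all distances from the cluster. We then show that an exponentially small change in their amplitudes conceals the exchange of the clusters from every constraint of some cell.

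Throughout this section, $\varepsilon\in(0,1/10]$ is a constant depending only on $\rho_0$, fixed in Lemma 6, and $c_0$ is small in terms of $\varepsilon$. By (3), $S\ge c_0^{-1}\log^4M$, so $S$, $L$ and $M$ may be assumed large.

### A. Reduction to real functions

To a real measure $\sigma=\sum_jb_j\delta_{x_j}$ on $[0,M)$ we associate
$$\mu_\sigma:=\sum_jb_je^{i\pi(M-1)x_j/M}\delta_{x_j/M}.$$
Separation $\Delta$ for $\mu_\sigma$ means separation $\rho$ modulo $M$ for $\sigma$. For $v\in\mathbb C^M$ we have
$$\operatorname{Re}\sum_kv_k(\mathcal F_M\mu_\sigma)_k=\int f_v\,d\sigma,\qquad f_v(x):=\operatorname{Re}\sum_kv_ke^{i\pi(M-1-2k)x/M}.$$
Let $\mathcal B$ be the real vector space of all the $f_v$. Each $f\in\mathcal B$ is a finite sum of exponentials $e^{i\omega x}$ with $|\omega|<\pi$, and we regard it as an entire function. Its modulus is $M$-periodic and symmetric about the real axis.

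We will control these functions with a harmonic weight. For $\operatorname{Im}z\ge0$ and $b:=1/\log M$, set
$$W(z):=L+\frac M{2\pi}\big(1-e^{2\pi iz/M}\big),\qquad \varphi:=\frac\varepsilon2\operatorname{Re}\big(L^{1/3}W^{2/3}+L^bW^{1-b}\big),$$
and extend $\varphi$ by $\varphi(\bar z)=\varphi(z)$. We have $\operatorname{Re}W\ge L$, $|W|\le2M$ and $|W'|\le1$. Thus $\varphi$ is $M$-periodic and $\varepsilon$-Lipschitz, with $\varphi(0)=\varepsilon L$.

Since $|\arg W|<\pi/2$ and $(L/|W|)^b\ge1/e$,
$$\varphi\ge\max\Big(\frac\varepsilon4L^{1/3}|W|^{2/3},\ \frac{\varepsilon|W|}{6\log M}\Big).$$
For real $|x|\le M/2$ we have $|W(x)|^2\ge L^2+(2x/\pi)^2\ge(L+|x|)^2/4$. Consequently, on the real axis,
$$\frac{\varepsilon L}4\le\varphi\le M,\qquad\int_0^M\frac{dx}{\varphi^2}\le\frac{C_1}{\varepsilon^2L},\qquad\int_0^M\frac{dx}\varphi\le\frac{C_1\log^2M}\varepsilon, \tag{4}$$
with $C_1$ absolute.

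In the upper half-plane, $\varphi$ is the real part of a bounded analytic function $\Phi$. If $f\in\mathcal B$ satisfies $\log|f|\le2\varphi+h$ on $\mathbb R$, then the maximum principle for the bounded function $fe^{i\pi z-2\Phi}$, together with symmetry, gives
$$\log|f(z)|\le\pi|\operatorname{Im}z|+2\varphi(z)+h,\qquad z\in\mathbb C. \tag{5}$$

### B. The background spikes

We need a form of the two-constants theorem for many small, well spread sets. It plays the role that the Remez inequality plays in estimates on thick sets [11].

**Lemma 4.** *Let $E_1,\dots,E_k\subset[-r,r]$ be compact sets with Lebesgue measures $|E_i|\ge re^{-k}$ and with $\operatorname{dist}(E_i,E_j)\ge r|i-j|/(8k)$. Let $f$ be entire, with $\log|f|\le A_1$ on $\{|z|\le2r\}$ and $\log|f|\le A_0\le A_1$ on $E:=\bigcup E_i$. Then*
$$\log|f(0)|\le A_1-(A_1-A_0)/21.$$

*Proof.* Scale to $r=1$. Let $\alpha$ be the average of the normalized Lebesgue measures on the $E_i$, and let
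$$G(z):=\int\log\Big|\frac{4-zx}{2(z-x)}\Big|\,d\alpha(x),\qquad |z|\le 2.$$
This function is continuous, harmonic off $E$, and zero on $|z|=2$. Also $G(0)\ge\log2$, and the integrand is at most $\log(3/|z-x|)$.

Let $E_j$ be the set nearest to $z$. By rearrangement, the mean of $\log(3/|z-x|)$ over $E_j$ is at most $\log(6e/|E_j|)\le k+3$. Every other $E_i$ is at distance at least $|i-j|/(16k)$ from $z$. Therefore
$$G(z)\le\frac{k+3}k+\frac2k\sum_{l=1}^k\log\frac{48k}l\le4+2\log(48e)<14.$$
The function $\log|f|+(A_1-A_0)G/14$ is subharmonic off $E$, and is at most $A_1$ on $E$ and on $|z|=2$. It is therefore at most $A_1$ at $0$. Since $(\log2)/14>1/21$, the claim follows. ∎

Put
$$R':=R+S\log M,\qquad\Lambda:=2\sqrt{c_0}\,S/\log^2M.$$
By (3), we have $R'\le2c_0SL$, $\Lambda^2\ge4(D+S)$ and $\Lambda\ge\log M$. The background spikes will have density
$$n(x):=\frac A{\varphi(x)}\Big(\frac{R'}{\varphi(x)}+\Lambda\Big),$$
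where $A\in[4000,8000]$ is chosen so that $s:=\int_0^Mn$ is a positive integer. This is possible because the integral exceeds $1$ at $A=4000$. By (4), both $s/S$ and $\sup n$ are $O(c_0/\varepsilon^2+\sqrt{c_0}/\varepsilon)$. Hence we may assume
$$s\le\varepsilon S,\qquad n\le1/4.$$

Define $x_i$, for $i\in\mathbb Z$, by $\int_0^{x_i}n=i-1$, and call $X_i:=[x_i,x_i+1]$ the $i$-th *window*. The windows repeat with period $M$ and are at least $3$ apart. We will choose points $\tau_i\in X_i$ for $1\le i\le s$, and extend them periodically.

For an admissible set $I$ and a set $J\subset\{1,\dots,s\}$ with $|I|=|J|+1$, let $f_{I,J}(x)$ be the determinant whose rows are indexed by $v\in I$ and whose columns are $(f_v(\tau_j))_v$, for $j\in J$, and $(f_v(x))_v$. Then $f_{I,J}\in\mathcal B$.

**Lemma 5.** *The points $\tau_i$ can be chosen so that $f_v(\tau_1)\ne0$ for every normal $v$ with $f_v\not\equiv0$, and so that the following holds. If $f$ is a real multiple of some $f_{I,J}$, and*
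$$\sum_{j\in J}\varphi(\tau_j)\le R',\qquad|f(\tau_i)|\le e^{\varphi(\tau_i)}\quad(1\le i\le s), \tag{6}$$
*then*
$$\log|f(z)|\le\pi|\operatorname{Im}z|+2\varepsilon L+2\varepsilon|z|,\qquad z\in\mathbb C. \tag{7}$$

*Proof.* Choose $\tau_1,\dots,\tau_s$ independently and uniformly in their windows. The first property holds almost surely.

Given $(I,J)$, call an index $i\notin J$ *exceptional* if the compact set
$$E_i:=\{x\in X_i:\ |f_{I,J}(x)|\le|f_{I,J}(\tau_i)|\}$$
has measure less than $e^{-\Lambda}$. Condition on $(\tau_j)_{j\in J}$, which determines $f_{I,J}$. The indices outside $J$ are then exceptional independently, each with probability at most $e^{-\Lambda}$. So the probability of having $\Lambda$ or more exceptional indices is at most $2^se^{-\Lambda^2}$. There are at most $e^D2^s$ pairs $(I,J)$, and $e^D4^se^{-\Lambda^2}<1$. We can therefore fix points for which every pair has fewer than $\Lambda$ exceptional indices.

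Now let $f\not\equiv0$ be as in the statement. Let $h$ be the maximum of $\log|f|-2\varphi$ on $\mathbb R$, attained at $x_*$. By (5) and the Lipschitz bound on $\varphi$, it suffices to show that $h\le0$. Suppose that $h>0$, and write
$$\varphi_*:=\varphi(x_*),\qquad n_*:=n(x_*),\qquad r:=\varphi_*/200.$$
Then $rn_*\ge20(R'/\varphi_*+\Lambda)$.

On $[x_*-r,x_*+r]$ we have $|\varphi-\varphi_*|\le\varphi_*/2000$, and hence $n_*/2\le n\le2n_*$. This interval thus contains at least $rn_*-2$ windows. They are distinct modulo $M$ because $2r<M$. By (6), at most $2R'/\varphi_*$ of them have their index in $J$, and fewer than $\Lambda$ are exceptional. At least $k:=\lceil rn_*/2\rceil$ windows remain.

Take $k$ of the remaining windows, and relabel their sets $E_i$ from left to right, using periodic translates where needed. Consecutive left endpoints of windows in our interval are at least $1/(2n_*)$ apart, and $n_*\le1/4$. Therefore
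$$\operatorname{dist}(E_i,E_j)\ge\frac{|i-j|}{4n_*}\ge\frac{r|i-j|}{8k}.$$
Also $k\ge10\Lambda\ge\Lambda+\log r$, so $|E_i|\ge e^{-\Lambda}\ge re^{-k}$.

On these sets, (6) gives $\log|f|\le A_0:=\varphi_*+r$. On the disc $|z-x_*|\le2r$, (5) gives $\log|f|\le A_1:=2\varphi_*+h+7r$. Since $A_1-A_0\ge\varphi_*$, Lemma 4 yields
$$2\varphi_*+h=\log|f(x_*)|\le2\varphi_*+h+7r-\varphi_*/21.$$
This says that $\varphi_*\le147r$, contradicting the choice of $r$. ∎

### C. The cluster

The next measure is a variant of the high-order finite differences used in [5], [6]. It leaves room for the background spikes, and it nearly annihilates every function satisfying (7), even one that is exponentially large.

**Lemma 6.** *If $\varepsilon$ is small enough in terms of $\rho_0$, then there is a real measure $\nu$ on $\{j\rho/2:0\le j\le S\}$, with $\|\nu\|_{TV}=1$, whose atoms are at distance at least $\rho$ modulo $M$ from every $\tau_i$, and such that*
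$$\Big|\int f\,d\nu\Big|\le3\varepsilon^{-1}e^{-\varepsilon L}\quad\text{for all }f\in\mathcal B\text{ satisfying (7).}$$

*Proof.* Each $\tau_i$ rules out at most four indices $j$. By counting dimensions, there is a nonzero real polynomial $U$ of degree at most $4s$ such that
$$P(\zeta):=\Big(\frac{1-\zeta}2\Big)^{S-4s}U(\zeta)=\sum_{j=0}^SP_j\zeta^j$$
has $P_j=0$ at all of those indices. Normalize so that $\sum|P_j|=1$, and let $\nu:=\sum P_j\delta_{j\rho/2}$.

On the arc $\{-e^{iu}:|u|\le\sqrt\varepsilon\}$ we have $|P|\le1$ and $|1-\zeta|/2\ge e^{-\varepsilon}$, so $|U|\le e^{\varepsilon S}$. Lagrange interpolation at $4s+1$ equally spaced points of this arc gives, for $|\zeta|\le2$,
$$|U(\zeta)|\le e^{\varepsilon S}\Big(\frac{3\pi s}{\sqrt\varepsilon}\Big)^{4s}\frac{2^{4s}}{(4s)!}\le e^{\varepsilon S}\Big(\frac{13}{\sqrt\varepsilon}\Big)^{4\varepsilon S}.$$

Because $\rho_0<2$, there is $a=a(\rho_0)>0$ such that $\sin(\pi\rho/4)\le e^{-a\gamma}$ for all $0<\rho\le\rho_0$. Let $\mathcal C$ be the curve at distance $3\varepsilon$ from the segment $[-i\pi,i\pi]$. For $w\in\mathcal C$ and $\zeta=e^{w\rho/2}$, we have $|\zeta|\le2$ and
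$$|1-\zeta|/2\le\sin(\pi\rho/4)+3\varepsilon\rho/2\le e^{3\varepsilon-a\gamma},$$
where we used $\sin(\pi\rho/4)\ge\rho/2$. Therefore
$$\frac1S\log|P(\zeta)|\le-(1-4\varepsilon)a\gamma+4\varepsilon+4\varepsilon\log\frac{13}{\sqrt\varepsilon}.$$
Since $\gamma>1$, the right side is at most $-3\varepsilon\gamma$ once $\varepsilon$ is small in terms of $a$. This fixes $\varepsilon$, and gives $|P(e^{w\rho/2})|\le e^{-3\varepsilon L}$ on $\mathcal C$.

We finish with Pólya's representation [13]. For $f(z)=\sum_\omega b_\omega e^{i\omega z}$, let $F(w):=\sum_\omega b_\omega/(w-i\omega)$. Given $w\in\mathcal C$, a supporting line of $\mathcal C$ provides a complex number $\theta$ with $|\theta|=1$ and $\operatorname{Re}(\theta w)=\pi|\operatorname{Im}\theta|+3\varepsilon$. By (7),
$$|F(w)|=\Big|\int_0^\infty f(t\theta)e^{-t\theta w}\,dt\Big|\le\varepsilon^{-1}e^{2\varepsilon L}.$$
Cauchy's formula gives
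$$\int f\,d\nu=\frac1{2\pi i}\oint_{\mathcal C}F(w)P(e^{w\rho/2})\,dw,$$
and the length of $\mathcal C$ is less than $6\pi$. ∎

Since $L\ge S$ and $S$ is large, we may assume that the bound in Lemma 6 is at most $1/S$.

### D. Proof of Theorem 3

Write $\nu=\nu_0-\nu_1$, where $\nu_0$ is carried by the even indices $j$ and $\nu_1$ by the odd ones. Each of these measures is $\rho$-separated. Consider the family
$$\sigma_a:=\tfrac12\nu_0+\sum_{i=1}^sa_i\delta_{\tau_i},\qquad a\in[0,1/M]^s.$$
The cells of $Q$ divide this cube into at most $e^R$ convex sets. Fix a cell whose set $\Omega$ has volume at least $e^{-R}M^{-s}$, and let $\sigma$ be the measure $\sigma_a$ at the centroid of $\Omega$.

Discard the normals of this cell with $f_v\equiv0$, since their constraints hold for all real measures. For each remaining normal, the functional $a\mapsto\int f_v\,d\sigma_a$ is nonconstant by Lemma 5. Let $g_v$ be the positive multiple of $f_v$ for which this functional has a range of length $1$ on $\Omega$.

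The centroid of a convex body in $\mathbb R^s$ is at least a fraction $1/(s+1)$ of the width away from each supporting hyperplane [14]. Hence, for any real atomic measure $\sigma'$ on $[0,M)$,
$$\Big|\int g_v\,d(\sigma-\sigma')\Big|<\frac1{s+1}\ \text{ for all }v\quad\Longrightarrow\quad Q(\mathcal F_M\mu_{\sigma'})=Q(\mathcal F_M\mu_\sigma). \tag{8}$$

For a set $I$ of these normals and a set $J\subset\{1,\dots,s\}$ with $|I|=|J|$, let $[I,J]$ be the absolute value of $\det(g_v(\tau_j))_{v\in I,j\in J}$. The empty determinant is $1$. When the coordinates outside $J$ are fixed, this matrix maps the slice of $\Omega$ into a unit cube. By Fubini's theorem,
$$[I,J]\operatorname{vol}(\Omega)\le M^{-(s-|J|)},\qquad\text{so}\qquad[I,J]\le e^{R'}.$$

We now use a weighted form of the maximal-volume principle [10]. Choose $(I,J)$ to maximize
$$[I,J]\exp\Big(-\sum_{j\in J}\varphi(\tau_j)\Big).$$
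The maximum is at least $1$. Hence $[I,J]\ne0$ and $\sum_{j\in J}\varphi(\tau_j)\le R'$.

For $j\in J$, let $\ell_j$ be the element of $\operatorname{span}\{g_v:v\in I\}$ that equals $1$ at $\tau_j$ and $0$ at the other points indexed by $J$. For every normal $v$ under consideration, put
$$p_v:=g_v-\sum_{j\in J}g_v(\tau_j)\ell_j.$$
Then $\ell_j$ is a multiple of $f_{I,J\setminus\{j\}}$. Also $p_v=0$ for $v\in I$, and $p_v$ is a multiple of $f_{I\cup\{v\},J}$ for $v\notin I$. These sets of normals are admissible because $s+1\le S$.

For $i\notin J$ and $v\notin I$, Cramer's rule, the Schur complement formula and maximality give
$$|\ell_j(\tau_i)|=\frac{[I,(J\setminus\{j\})\cup\{i\}]}{[I,J]}\le e^{\varphi(\tau_i)-\varphi(\tau_j)},\qquad|p_v(\tau_i)|=\frac{[I\cup\{v\},J\cup\{i\}]}{[I,J]}\le e^{\varphi(\tau_i)}.$$
For $i\in J$ the values are $0$ or $1$. Thus all of these functions satisfy (6), and Lemmas 5 and 6 yield
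$$\Big|\int\ell_j\,d\nu\Big|\le\frac1S,\qquad\Big|\int p_v\,d\nu\Big|\le\frac1S. \tag{9}$$

Define
$$\xi:=\sum_{j\in J}\Big(\int\ell_j\,d\nu\Big)\delta_{\tau_j},\qquad\sigma':=\sigma-\tfrac12(\nu-\xi).$$
Then $\int g_v\,d(\sigma-\sigma')=\frac12\int p_v\,d\nu$ for every $v$. By (8) and (9), $\mu_\sigma$ and $\mu_{\sigma'}$ receive the same codeword.

The measure $\sigma'$ consists of $\nu_1/2$ and atoms at the $\tau_i$. So both $\sigma$ and $\sigma'$ are $\rho$-separated modulo $M$ and have at most $S/2+1+s\le S$ atoms. Their total variation is at most $1/2+s/M+s/(2S)\le1$. Hence $\mu_\sigma,\mu_{\sigma'}\in\mathcal M(S,\Delta)$.

Finally, let $\psi$ vanish at the points $\tau_i/M$. At each point $x/M$ with $x\in\operatorname{supp}\nu$, let $\psi$ have modulus $1/4$ and phase opposite to that of $\mu_\nu$. All these points are at least $\Delta/2$ apart, so the piecewise linear extension of $\psi$ has Lipschitz constant at most $1/\Delta$. It gives
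$$d(\mu_\sigma,\mu_{\sigma'})\ge\tfrac14\cdot\tfrac12\|\nu\|_{TV}=\tfrac18.\qquad∎$$

## IV. Proposed quantization method

The condensation in [1] turns $M$ Fourier coefficients into the first $M/\lambda$ coefficients of a reweighted measure, which is why its resolution is coarser by a factor $\lambda$. We avoid this loss by mixing a long initial block of measurements into the channels of the beta-encoder.

Fix an integer $m\ge1$, and set
$$N:=12S,\qquad\lambda:=\Big\lfloor\frac{M-2m}N\Big\rfloor,\qquad\beta:=\frac{3K}4,\qquad\delta:=\frac4K.$$
We assume $\lambda\ge1$. Split a vector $u\in\mathbb C^M$ into a block $u^0$ of length $2m$, blocks $u^1,\dots,u^\lambda$ of length $N$, and a remainder. Let $\Gamma$ be a real $N\times2m$ matrix with entries in $[-1/M,1/M]$. Define $H$ to act as the identity on the first block and on the remainder, and otherwise by
$$(Hu)^1=u^1-\Gamma u^0,\qquad(Hu)^k=u^k-\beta u^{k-1}\quad(2\le k\le\lambda).$$
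We use the alphabet $\mathcal A_{\mathbb R}=\delta\{-K+1,-K+3,\dots,K-1\}$.

Stability follows as in [3]. The matrix $H-I$ is real, its rows have $\ell^1$ norm at most $\beta$, and $1+\beta\delta=K\delta$. By induction in (1), the real and imaginary parts of every $u_k$ are bounded by $\delta$ whenever $\|y\|_\infty\le1$.

Now let
$$V:=\begin{bmatrix}\Gamma&I_N&\beta^{-1}I_N&\cdots&\beta^{1-\lambda}I_N&0\end{bmatrix}.$$
The product telescopes to $VHu=\beta^{1-\lambda}u^\lambda$. Since $\beta\delta=3$ and $\beta\ge\sqrt K$, we obtain
$$\|V(y-q)\|_\infty\le5K^{-\lambda/2}. \tag{10}$$

The matrix $\Gamma$ is chosen by a standard net argument.

**Lemma 7.** *For every $\eta>0$ there is a choice of $\Gamma$ such that every measure $\chi$ on $\mathbb T$ with at most $2S$ atoms and $\|\chi\|_{TV}\le2$ satisfies*
$$\|V\mathcal F_M\chi\|_\infty\le\eta\quad\Longrightarrow\quad\|\mathcal F_{2m}\chi\|_\infty\le C_1M^{3/2}\sqrt\eta,$$
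*where $C_1$ is absolute.*

*Proof.* We may assume $\eta\le1$. By rounding positions and amplitudes, we obtain a set of at most $(C_2M/\eta)^{6S}$ measures that contains, for each $\chi$, some $\chi'$ with $\|\mathcal F_M(\chi-\chi')\|_\infty\le\eta$. The rows of $V$ have $\ell^1$ norm at most $4$. So the hypothesis on $\chi$ implies $\|V\mathcal F_M\chi'\|_\infty\le5\eta$.

Take the entries of $\Gamma$ independent and uniform in $[-1/M,1/M]$. Fix $\chi'$ such that some entry of $\mathcal F_{2m}\chi'$ has modulus at least $\kappa$. Conditioning on the other columns of $\Gamma$ shows that $\|V\mathcal F_M\chi'\|_\infty\le5\eta$ has probability at most $(5M\eta/\kappa)^{12S}$. The sum of these probabilities over all such $\chi'$ is at most $(25C_2M^3\eta/\kappa^2)^{6S}$, which is less than $1$ for $\kappa=6\sqrt{C_2M^3\eta}$. For some $\Gamma$, the hypothesis therefore implies $\|\mathcal F_{2m}\chi\|_\infty\le\kappa+\eta$. ∎

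The method is as follows.

**System parameters and assumptions:**

- $M,K,S,\Delta$ and $m$, with $M-2m\ge12S$;
- $\Gamma$ from Lemma 7, with $\eta=10K^{-\lambda/2}$.

**Encoding stage:**

- Run (1) on $y=\mathcal F_M\mu$, with the matrix $H$ and the alphabet above.

**Decoding stage:**

- Return any $\tilde\mu\in\mathcal M(S,\Delta)$ with $\|V(\mathcal F_M\tilde\mu-q)\|_\infty\le5K^{-\lambda/2}$.

## V. Error analysis

By (10), the true measure is a possible output of the decoder. By Lemma 7, any two possible outputs $\mu,\mu'$ satisfy
$$\|\mathcal F_{2m}(\mu-\mu')\|_\infty\le4C_1M^{3/2}K^{-\lambda/4}. \tag{11}$$
We convert this into a bound on $d(\mu,\mu')$, without assuming any lower bound on the amplitudes.

Write $z=e^{-2\pi it}$. Call $B\ge1$ an *interpolation bound* if the following holds for every $\Delta$-separated set of at most $S$ points and every point in it. There is a polynomial in $z$ of degree less than $m$, with coefficients of $\ell^1$ norm at most $B$, that equals $1$ at that point and $0$ at the others.

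**Lemma 8.** *If $B$ is an interpolation bound and $\mu,\mu'\in\mathcal M(S,\Delta)$, then*
$$d(\mu,\mu')\le2S^2B^2\Delta^{-1}\|\mathcal F_{2m}(\mu-\mu')\|_\infty.$$

*Proof.* Write $\mu=\sum a_j\delta_{t_j}$ and $\mu'=\sum a_k'\delta_{t_k'}$. Let $U_j$ and $\tilde U_k$ be the interpolating polynomials for the two supports. Put
$$\kappa:=B^2\|\mathcal F_{2m}(\mu-\mu')\|_\infty,\qquad b_{jk}:=a_j\tilde U_k(t_j),\qquad b'_{jk}:=a_k'U_j(t_k').$$
Integrating $U_j\tilde U_k$ and $zU_j\tilde U_k$ against $\mu-\mu'$ gives
$$|b_{jk}-b_{jk}'|\le\kappa,\qquad|b_{jk}e^{-2\pi it_j}-b_{jk}'e^{-2\pi it_k'}|\le\kappa.$$
Hence $|b_{jk}|\,|t_j-t_k'|_{\mathbb T}\le\kappa/2$. Integrating $\tilde U_k$ and $U_j$, and using the first inequality again, gives
$$\Big|\sum_jb_{jk}-a_k'\Big|\le\kappa,\qquad\Big|\sum_kb_{jk}-a_j\Big|\le(S+1)\kappa.$$
For a test function $\psi$ in the definition of $d$, the integral $\int\psi\,d(\mu-\mu')$ is thus within $3S^2\kappa$ of $\sum_{j,k}b_{jk}(\psi(t_j)-\psi(t_k'))$. This sum has modulus at most $S^2\kappa/(2\Delta)$. The claim follows because $\Delta\le1/2$. ∎

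Combining (11) with Lemma 8, we find that
$$\mathcal E(Q)\le8C_1M^{3/2}S^2B^2\Delta^{-1}K^{-\lambda/4}. \tag{12}$$

*Proof of Theorem 2.* Take $m=\lceil M/\rho_1\rceil+2\ge1/\Delta+2$. For $\Delta$-separated nodes, the squared least singular value of the matrix $(e^{-2\pi ikt_j})_{0\le k<m,\,j}$ is at least $m-1-1/\Delta\ge1$; see [12] and [4, Section 2.3]. The interpolating polynomials can therefore be chosen with coefficients of $\ell^2$ norm at most $1$, so $B=\sqrt m$ is an interpolation bound.

Since $\rho_1>2$ and $S\le cM$, we have $\lambda\ge c_1M/S\ge1$ for some $c_1=c_1(\rho_1)>0$, provided that $M$ is large and $c$ is small. Then (12) gives $\mathcal E(Q)\le M^6K^{-c_1M/(4S)}$. The hypothesis on $S$ says that $M\le K^{cM/S}$, so it suffices to take $c\le c_1/28$. ∎

*Proof of Theorem 1(b).* Take $m=\lfloor M/4\rfloor$. Since $S\le\sqrt{M\log M}$ and $M$ is large, we have $S\le m$, $\lambda\ge M/(48S)\ge1$ and $\rho/5\le m\Delta\le1$.

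We use products of dilated Lagrange factors, in the manner of [6]. Fix a node $t_0$, and list the other nodes $t_i$ in order of increasing distance $d_i$ from it. Then $d_i\ge i\Delta/2$. Put $z_i=e^{-2\pi it_i}$ and $k_i=\min(\lfloor m/S\rfloor,\lfloor1/(2d_i)\rfloor)$. Since $k_id_i\le1/2$,
$$|z_0^{k_i}-z_i^{k_i}|\ge4k_id_i\ge\min(2md_i/S,1)\ge im\Delta/S.$$
The polynomial $\prod_{i\ge1}(z^{k_i}-z_i^{k_i})/(z_0^{k_i}-z_i^{k_i})$ has degree less than $m$ and takes the required values. Its coefficients have $\ell^1$ norm at most
$$\prod_{i=1}^S\frac{2S}{im\Delta}\le\Big(\frac{10e}\rho\Big)^S\le e^{3S\gamma}=:B.$$
Since $\Delta^{-1}\le Me^\gamma$, (12) gives
$$\mathcal E(Q)\le M^5e^{7S\gamma}K^{-M/(192S)}.$$
The hypothesis $S^2\gamma\le cM\log K$ implies $e^{S\gamma}\le K^{cM/S}$. For large $M$ it also implies $M\le e^{\sqrt{cM\log K}}\le K^{cM/S}$. Taking $c\le1/2500$ completes the proof. ∎
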